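# A Short Proof of the No-Free-Lunch Theorem for Privacy, Utility and Efficiency in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The No-Free-Lunch (NFL) theorem of Zhang, Kang, Chen, Fan and Yang bounds from below a weighted sum of *privacy leakage*, *utility loss* and *efficiency reduction* in federated learning. Its proof averages two separate trade-off theorems, both of which rest on the metric property of the square root of the Jensen–Shannon divergence. We give a one-page proof from two pointwise inequalities, using only one-variable calculus and the triangle inequality in $L^2$. It yields the stated constants for every number of clients. It also shows that the utility term can be deleted and the weight of the efficiency term divided by $\sqrt2$. The resulting numerical constant is optimal.

## 1 Introduction

In federated learning (FL), clients train a joint model by exchanging model information. A semi-honest adversary can use this information to infer private data, so each client distorts it before release. The distortion may degrade the model and raise the cost of communication.

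Zhang, Kang, Chen, Fan and Yang [1] quantified this tension in a framework covering horizontal and vertical FL. Their NFL theorem [1, Theorem 4.6] states that the privacy leakage $\epsilon_p$, the utility loss $\epsilon_u$ and the efficiency reduction $\epsilon_e$ satisfy
$$\epsilon_p+\frac{C_d}{2}\,\epsilon_u+\frac{C_x}{2}\,\epsilon_e\ \ge\ C_1$$
for explicit problem-dependent constants. Their proof has four ingredients:

1. the theorem of Endres and Schindelin [3] that the square root of the Jensen–Shannon (JS) divergence is a metric;
2. a bound on the JS divergence between the adversary's two posterior beliefs;
3. a lower bound on the efficiency reduction;
4. the lower bound on the utility loss, and the resulting privacy–utility theorem, from [2].

This note asks: *how much of that argument does the theorem need?* Our contributions are the following.

- We give a self-contained proof of the NFL theorem (**Theorem 4.4**). The first two ingredients are replaced by a derivative bound for one scalar function. An observation about supports gains a factor of two in the third. The fourth is then unnecessary. Appendices A and B contain the entire proof.
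- The proof gives the stronger inequality $\epsilon_p+C_x\epsilon_e/\sqrt8\ge C_1$ (**Lemma 4.3**).
- We show that $1/\sqrt8$ is optimal, and that the same proof applies to weighted JS divergences (Section 5).

## 2 Related Work

We review earlier proofs of trade-offs of this kind, and then the sources of our tools.

### 2.1 Privacy-Utility-Efficiency Trade-off

The work [2] introduced Bayesian privacy leakage and proved a privacy–utility trade-off, to which [1] added efficiency. We keep three ideas from these papers. Total variation distance serves as the intermediate quantity. A change of belief is bounded by the oscillation of the posterior times that distance. The cost integral is split into three regions.

Later work continues to rely on triangle inequalities for divergences. The paper [4] quotes the earlier lower bound on privacy leakage, and [5] derives upper bounds from the JS triangle inequality. The paper [6] treats a weighted JS divergence through a triangle inequality for its $1/e$-th power. We know of no earlier proof of the NFL theorem that avoids the metric theorem or the utility bound.

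### 2.2 Inequalities for Divergences

It is standard to write JS as an $f$-divergence and to estimate its generator on a bounded range of likelihood ratios; see Sason and Verdú [7]. Our scalar estimate is an interval version of Glaeser's classical inequality $(\phi')^2\le2\phi\sup|\phi''|$ for nonnegative functions [8]. We prove the case we need in one line. Passing from a scalar inequality to distributions by Minkowski's inequality is also the method of [3]. The saving here is that the prior is fixed and the likelihood ratios are bounded, so a Lipschitz bound in one variable suffices.

## 3 The Federated Learning Framework

This section recalls the setting of [1].

### 3.1 Notations

There are $K$ clients. The model information of client $k$ has distribution $P_k^{\mathcal O}$ before protection and $P_k^{\mathcal S}$ after protection. Their densities are $q_k$ and $p_k$, respectively, and these vanish outside the respective supports $\mathcal W_k^{\mathcal O}$ and $\mathcal W_k^{\mathcal S}$. Put $\mathcal W_k=\mathcal W_k^{\mathcal O}\cup\mathcal W_k^{\mathcal S}$. The subscript "fed" denotes the same objects for the federated model.

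Densities are taken with respect to any common dominating measure, so discrete and continuous variables are treated together. Logarithms are natural, and
$$\mathrm{JS}(P\|Q)=\tfrac12\mathrm{KL}\big(P\,\big\|\,\tfrac{P+Q}2\big)+\tfrac12\mathrm{KL}\big(Q\,\big\|\,\tfrac{P+Q}2\big).$$
We abbreviate the total variation distances as
$$T_k=\mathrm{TV}(P_k^{\mathcal O}\|P_k^{\mathcal S})=\tfrac12\int|p_k-q_k|,\qquad T_{\rm fed}=\mathrm{TV}(P_{\rm fed}^{\mathcal O}\|P_{\rm fed}^{\mathcal S}).$$
As is implicit in [1], the expectations, maxima and constants in each statement are taken to exist and be finite.

### 3.2 Privacy Leakage, Utility Loss and Efficiency Reduction

The private information of client $k$ takes values in $\mathcal D_k$. The adversary has a prior $F_k^{\mathcal B}$ with density $f_k(d)$, and a posterior density $f_k(d|w)$ after seeing $w$. Its beliefs $F_k^{\mathcal A}$ and $F_k^{\mathcal O}$, with and without protection, have densities
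$$f_k^{\mathcal A}(d)=\int f_k(d|w)\,dP_k^{\mathcal S}(w),\qquad f_k^{\mathcal O}(d)=\int f_k(d|w)\,dP_k^{\mathcal O}(w).$$
Set
$$\xi=\max_{k}\ \max_{w\in\mathcal W_k,\ d\in\mathcal D_k}\left|\log\frac{f_k(d|w)}{f_k(d)}\right|,\qquad C_1=\frac1K\sum_{k=1}^K\sqrt{\mathrm{JS}(F_k^{\mathcal O}\|F_k^{\mathcal B})}.$$

**Definition 3.1 (Bayesian Privacy Leakage).** Let $\epsilon_{p,k}=\sqrt{\mathrm{JS}(F_k^{\mathcal A}\|F_k^{\mathcal B})}$ and $\epsilon_p=\frac1K\sum_k\epsilon_{p,k}$.

**Definition 3.2 (Utility Loss).** For a utility function $U$, let $\epsilon_u=\mathbb E_{P_{\rm fed}^{\mathcal O}}[U]-\mathbb E_{P_{\rm fed}^{\mathcal S}}[U]$. The system is *at the convergence step* if the unprotected federated model attains the maximum utility $U^*=\max_{\mathcal W_{\rm fed}}U$ almost surely.

**Remark:** The phrase "at the convergence step" is a hypothesis of the theorem in [1], where it is not formally defined. We use it only to conclude that $\epsilon_u\ge0$. Our proof therefore also covers any other reading under which the utility bound $\epsilon_u\ge\frac\Delta2T_{\rm fed}$ of [1, Lemma 4.4] holds. Without a hypothesis of this kind the theorem is false (Appendix E).

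**Definition 3.3 (Efficiency Reduction).** For a cost function $C$, let $\epsilon_{e,k}=\mathbb E_{P_k^{\mathcal S}}[C]-\mathbb E_{P_k^{\mathcal O}}[C]$ and $\epsilon_e=\frac1K\sum_k\epsilon_{e,k}$.

## 4 No Free Lunch Theorem in Federated Learning

We first restate the two assumptions of [1]. The first limits the probability that the protected model is nearly optimal.

**Assumption 4.1.** Let $\Delta$ be the largest constant such that $P_{\rm fed}^{\mathcal S}(U^*-U\le\Delta)\le T_{\rm fed}/2$. Assume that $\Delta>0$.

The second says that protection moves probability mainly towards expensive messages.

**Assumption 4.2.** Let $C_k^{\max}=\max_{\mathcal W_k^{\mathcal O}}C$. Let $\Xi_k$ be the least nonnegative constant such that $C\ge C_k^{\max}-\Xi_k$ on $\mathcal W_k^{\mathcal S}$. Define
$$
\begin{aligned}
\mathcal U_k&=\{w\in\mathcal W_k^{\mathcal S}:\ p_k(w)\ge q_k(w)\},\\
\mathcal W_k^+&=\{w\in\mathcal U_k:\ C(w)\ge C_k^{\max}+2\Xi_k\ \text{ and }\ p_k(w)\ge2q_k(w)\},\\
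\mathcal W_k^-&=\mathcal U_k\setminus\mathcal W_k^+.
\end{aligned}
$$
Let $\Gamma_k$ be the largest constant such that
$$P_k^{\mathcal S}(\mathcal W_k^+)-P_k^{\mathcal S}(\mathcal W_k^-)\ \ge\ \Gamma_kT_k.\tag{1}$$
Assume that $\Xi=\min_k\Xi_k$ and $\Gamma=\min_k\Gamma_k$ are positive.

The weights in the theorem are
$$C_d=\frac{\gamma\,(e^{2\xi}-1)}{4\Delta},\qquad C_x=\frac{e^{2\xi}-1}{2\,\Xi\,\Gamma},\qquad\text{where }\ \gamma=\frac{\sum_kT_k}{T_{\rm fed}}.$$

### 4.1 Trade-off between Privacy and Efficiency

A small distortion can remove only a small amount of leakage. The following lemma makes this precise, and is proved in Appendix A.1.

**Lemma 4.1.** For every client $k$,
$$\sqrt{\mathrm{JS}(F_k^{\mathcal O}\|F_k^{\mathcal B})}\ \le\ \epsilon_{p,k}+\frac{e^{2\xi}-1}{\sqrt8}\,T_k.$$

Distortion in turn has a cost. The next lemma is proved in Appendix A.2.

**Lemma 4.2.** Under Assumption 4.2, $\ \epsilon_{e,k}\ge2\,\Xi\,\Gamma\,T_k$ for every client $k$.

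The corresponding bounds in [1] have $1/2$ in place of $1/\sqrt8$, and $\Xi\Gamma$ in place of $2\Xi\Gamma$. Eliminating $T_k$ gives the following trade-off.

**Lemma 4.3 (NFL for privacy and efficiency).** Under Assumption 4.2,
$$\epsilon_p+\frac{C_x}{\sqrt8}\,\epsilon_e\ \ge\ C_1.\tag{2}$$

### 4.2 Trade-off between Privacy, Utility and Efficiency

The weight in (2) is already below $C_x/2$, so the main theorem of [1] follows by adding nonnegative terms. Both deductions are written out in Appendix B.

**Theorem 4.4 (NFL for privacy, utility and efficiency; [1, Theorem 4.6]).** Under Assumptions 4.1 and 4.2, at the convergence step,
$$\epsilon_p+\frac{C_d}{2}\,\epsilon_u+\frac{C_x}{2}\,\epsilon_e\ \ge\ C_1.\tag{3}$$

**Remark:** Two normalizations of $\gamma$ appear in [1]: the one above in its Theorem 4.6, and $\gamma/K$ in its Lemma 4.5. Our proof gives (3) for both, and for every $K\ge1$. By comparison, chaining Lemmas 4.2 and 4.4 of [1] gives a privacy–utility bound with weight $(4/K)\,C_d$. Averaging that bound with their privacy–efficiency bound reaches the constants in (3) only when $K\ge4$.

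## 5 Applications

The two results in this section are not used in the proof of Theorem 4.4.

### 5.1 Randomization Mechanism

Consider a client that replaces its message by an expensive dummy with probability $1/2$. This mechanism attains (2) asymptotically, as shown in Appendix C.

**Theorem 5.1.** Lemma 4.3 becomes false if $1/\sqrt8$ is replaced by any smaller absolute constant.

### 5.2 Weighted Jensen–Shannon Divergence

The conclusion of [1] asks whether the trade-off extends to a weighted JS divergence. For $0<\alpha<1$, take the version studied in [6]:
$$\mathrm{JS}_\alpha(P\|Q)=\alpha\,\mathrm{KL}(P\|M)+(1-\alpha)\,\mathrm{KL}(Q\|M),\qquad M=\alpha P+(1-\alpha)Q.$$
Leakage is measured in [6] by $\mathrm{JS}_\alpha^{1/e}$. Our argument needs no metric property, so it can keep the square root. The proof is in Appendix D.

**Theorem 5.2.** Define $\epsilon_p$ and $C_1$ with $\mathrm{JS}_\alpha$ in place of $\mathrm{JS}$. Then Lemma 4.3 holds with $\sqrt{\alpha(1-\alpha)/2}$ in place of $1/\sqrt8$, and Theorem 4.4 holds unchanged.

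## 6 Conclusion and Future Work

The NFL theorem of [1] follows from a Lipschitz bound for one scalar function and a pointwise bound on the cost. The proof shows that, under Assumption 4.2, the inequality is already forced by privacy and efficiency alone. It would be interesting to find natural weaker assumptions under which a three-way trade-off holds and neither the utility term nor the efficiency term can be dropped.

## Appendix A. Lower Bounds for Privacy Leakage and Efficiency Reduction

Fix a client $k$, and write $p=p_k$ and $q=q_k$.

### A.1 Proof of Lemma 4.1

Draw $D$ from the prior. For $w\in\mathcal W_k$, the ratio $r(w)=f_k(D|w)/f_k(D)$ lies in $I=[e^{-\xi},e^{\xi}]$. Hence so do its averages
$$X=\int rp=\frac{f_k^{\mathcal A}(D)}{f_k(D)},\qquad Y=\int rq=\frac{f_k^{\mathcal O}(D)}{f_k(D)}.$$
Since $\int(p-q)=0$ and $|r-\cosh\xi|\le\sinh\xi$,
$$|X-Y|=\Big|\int(r-\cosh\xi)(p-q)\Big|\le(e^\xi-e^{-\xi})\,T_k.\tag{4}$$

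By the definition of JS, we have $\mathbb E\,\phi(X)=\epsilon_{p,k}^2$ and $\mathbb E\,\phi(Y)=\mathrm{JS}(F_k^{\mathcal O}\|F_k^{\mathcal B})$, where
$$\phi(x)=\frac x2\log\frac{2x}{1+x}+\frac12\log\frac2{1+x},\qquad \phi'(x)=\frac12\log\frac{2x}{1+x},\qquad\phi''(x)=\frac1{2x(1+x)}.$$
On $I$ we have $x\ge e^{-\xi}$ and $1+x\ge2e^{-\xi}$, so $\phi''\le e^{2\xi}/4$. Moreover $\phi(1)=\phi'(1)=0$, and $\phi'(x)$ has the sign of $x-1$. Thus, for $x\in I$ on either side of $1$,
$$\phi'(x)^2=2\int_1^x\phi'\phi''\ \le\ \frac{e^{2\xi}}2\int_1^x\phi'=\frac{e^{2\xi}}2\,\phi(x).\tag{5}$$
This says that $|(\sqrt\phi)'|\le e^\xi/\sqrt8$ on $I\setminus\{1\}$. Being continuous, $\sqrt\phi$ is therefore $(e^\xi/\sqrt8)$-Lipschitz on $I$, and (4) gives
$$\sqrt{\phi(Y)}\ \le\ \sqrt{\phi(X)}+\frac{e^{2\xi}-1}{\sqrt8}\,T_k.$$
Taking $L^2$ norms and applying Minkowski's inequality proves the lemma. ∎

### A.2 Proof of Lemma 4.2

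Put $h=C-C_k^{\max}$, so that $h\le0$ on $\mathcal W_k^{\mathcal O}$. Since $\int(p-q)=0$, we have $\epsilon_{e,k}=\int h\,(p-q)$. We bound the integrand pointwise.

- On $\mathcal W_k^+$, we have $h\ge2\Xi_k>0$. Such a point lies outside $\mathcal W_k^{\mathcal O}$, so $q=0$ and $h(p-q)\ge2\Xi_k\,p$.
- On $\mathcal W_k^-$, we have $h\ge-\Xi_k$ and $0\le p-q\le p$, so $h(p-q)\ge-\Xi_k\,p\ge-2\Xi_k\,p$.
- Every other point of $\mathcal W_k$ has $p<q$ or lies outside $\mathcal W_k^{\mathcal S}$. In either case it belongs to $\mathcal W_k^{\mathcal O}$ and has $p\le q$, so $h(p-q)\ge0$.

Integrating and using (1),
$$\epsilon_{e,k}\ \ge\ 2\Xi_k\big[P_k^{\mathcal S}(\mathcal W_k^+)-P_k^{\mathcal S}(\mathcal W_k^-)\big]\ \ge\ 2\,\Xi_k\Gamma_kT_k\ \ge\ 2\,\Xi\,\Gamma\,T_k.\qquad∎$$

## Appendix B. Trade-off Between Privacy, Utility and Efficiency

*Proof of Lemma 4.3 and Theorem 4.4.* Averaging Lemmas 4.1 and 4.2 over the clients gives
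$$C_1-\epsilon_p\ \le\ \frac{e^{2\xi}-1}{\sqrt8}\cdot\frac1K\sum_kT_k\ \le\ \frac{e^{2\xi}-1}{\sqrt8}\cdot\frac{\epsilon_e}{2\,\Xi\,\Gamma}=\frac{C_x}{\sqrt8}\,\epsilon_e,$$
which is (2).

At the convergence step, $\epsilon_u=\mathbb E_{P_{\rm fed}^{\mathcal S}}[U^*-U]\ge0$. Also $\epsilon_e\ge0$ by Lemma 4.2, and $C_d,C_x\ge0$. Since $1/\sqrt8<1/2$, inequality (3) follows from (2). ∎

## Appendix C. Analysis for Randomization Mechanism

*Proof of Theorem 5.1.* Let $K=1$ and $0<s<1$. The messages are $0,1,3$, with cost $C(w)=w$ and probabilities
$$P_1^{\mathcal O}=(s,\ 1-s,\ 0),\qquad P_1^{\mathcal S}=\big(\tfrac s2,\ \tfrac{1-s}2,\ \tfrac12\big).$$
Then $C_1^{\max}=1$, $\Xi=1$, $\mathcal U_1=\mathcal W_1^+=\{3\}$, $T_1=1/2$ and $\Gamma=1$. So Assumption 4.2 holds, and $\epsilon_e=1+s/2$.

Let the prior be uniform on $\{-1,1\}$. Set $f_1(d|w)=(1+sd)/2$ for $w\in\{0,1\}$, and $f_1(d|3)=(1-sd)/2$. Then $F_1^{\mathcal A}$ equals the prior, so $\epsilon_p=0$. Also $\xi=-\log(1-s)$.

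As $s\to0$, using $\phi''(1)=1/4$,
$$C_x=\frac{(1-s)^{-2}-1}2\sim s,\qquad C_1=\sqrt{\frac{\phi(1+s)+\phi(1-s)}2}\sim\frac s{\sqrt8}.$$
Hence $(C_1-\epsilon_p)/(C_x\epsilon_e)\to1/\sqrt8$. ∎

## Appendix D. Analysis for Weighted Jensen–Shannon Divergence

*Proof of Theorem 5.2.* Put $m(x)=\alpha x+1-\alpha$. In Appendix A.1, replace $\phi$ by the generator of $\mathrm{JS}_\alpha$,
$$\phi_\alpha(x)=\alpha x\log x-m(x)\log m(x).$$
It satisfies $\phi_\alpha(1)=\phi_\alpha'(1)=0$, and on $I$,
$$0<\phi_\alpha''(x)=\frac{\alpha(1-\alpha)}{x\,m(x)}\le\alpha(1-\alpha)\,e^{2\xi}.$$
As in (5), $\sqrt{\phi_\alpha}$ is Lipschitz on $I$ with constant $e^\xi\sqrt{\alpha(1-\alpha)/2}$. The rest of Appendices A and B applies with $\sqrt{\alpha(1-\alpha)/2}\le1/\sqrt8$ in place of $1/\sqrt8$. ∎

## Appendix E. The Convergence Hypothesis

Assumptions 4.1 and 4.2 alone do not imply (3). Take $K=1$, and let the federated model be the client's model. Let $P^{\mathcal S}$ be uniform on $[0,1]$ and $P^{\mathcal O}$ uniform on $[2,3]$. Fix any prior and posterior with $0<\xi<\infty$.

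Let $C$ equal $0$ on $[0,\frac14]$, $3$ on $(\frac14,1]$ and $1$ on $[2,3]$. Let $U(w)=-w$ on $[0,1]$ and $U=-L$ on $[2,3]$, where $L>0$. Both assumptions hold, with $\Delta=\Gamma=\frac12$ and $\Xi=1$.

The only quantity in (3) that depends on $L$ is $\epsilon_u=\frac12-L$, and $C_d>0$. Hence (3) fails for large $L$. Inequality (2) requires no convergence hypothesis and still holds.
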